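# Freeze and Subtract: A Short Proof of Linear Convergence for Regularized MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a-posteriori (MAP) inference is often approached through a linear programming (LP) relaxation. Meshi, Mahdavi and Schwing showed that regularizing both the primal and the dual of this LP changes its value by a controlled amount, and that gradient descent, accelerated gradient and stochastic dual coordinate ascent then converge linearly to the regularized optimum. Their analysis combines two duality derivations with a separate imported theorem for each algorithm.

We obtain the duality, the three linear rates, and their sublinear Frank-Wolfe rate from one elementary inequality and its mirror image. The accelerated rate follows by subtracting one from the other. We also prove an explicit accuracy constant. It implies the published one for factor graphs and intersection-closed region graphs. On arbitrary region graphs it has an extra factor, and we show that the published constant can fail there.

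## 1 Introduction

Finding the most probable assignment in a graphical model is NP-hard, and LP relaxations are a standard way to approximate it. These LPs are awkward for first-order methods, since the primal has coupling constraints and the dual is not differentiable. Meshi, Mahdavi and Schwing [9] address both obstacles by regularization. A quadratic term in the dual turns the constraints into a penalty, and a strongly concave term in the primal smooths the dual. Their main result is that the doubly regularized problem approximates the LP and can be solved at a linear rate.

A complete proof along their lines is long. It derives two primal-dual pairs, by Lagrange multipliers and by conjugate functions. It then calls on the duality of smoothness and strong convexity, the analyses of plain and accelerated gradient descent [11], the analysis of stochastic dual coordinate ascent (SDCA) [15], and a bound on optimal messages [10]. The Frank-Wolfe rate needs a further theorem [5].

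In this paper we give a short, self-contained proof. We regard the two objectives as the two sides of a game and ask what error is made if one player moves while the opponent's best response is kept frozen. Completing a square answers the question for both players. Every convergence rate in Theorem 1 follows from that answer in a few lines. A separate short lemma supplies the explicit accuracy constant.

## 2 Related Work

The objectives, the algorithms and the comparison of regularized and original values are those of [9]. The smoothing principle is Nesterov's [12]. The primal half of our inequality is essentially the one-step estimate of Shalev-Shwartz and Zhang [14, 15], and without smoothing it is that of Lacoste-Julien et al. [5]. Our Frank-Wolfe induction is the usual one, and summing over late iterations with a fixed step comes from [14]. Bach [1] identified conditional gradient steps with dual subgradient steps. Zhao and Zhu [17] contract a duality gap, at the unaccelerated rate, by moving both players toward their best responses.

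For acceleration, tracking a gap to a lower bound goes back to Nesterov's estimate sequences and excessive gap technique [11, 13]. The closest arguments to ours are the quadratic averaging of Drusvyatskiy et al. [3] and the underestimate sequences of Ma et al. [7], whose averaging weights we use. Burns and Liang [2] obtain accelerated certificates from averaged best responses, and Liu [6] gives a concise Lyapunov proof for the constant momentum method. Our contribution is a shorter argument, and the rates themselves are known. Section 5 compares the proofs.

Bounds on the norm of optimal messages appear in [8, 10]. Ours uses the familiar comparison with uniform marginals, together with the orthogonal decomposition of functions on a product space [4].

## 3 Problem Formulation

Let $x_1,\dots,x_n$ be variables with finite domains. A model has $q$ nonempty regions $r\subseteq\{1,\dots,n\}$ with scores $\theta_r(x_r)$. Its region graph has a set $\mathcal E$ of edges $(p,r)$ with $r\subset p$. Region $r$ has $W_r$ configurations, and $M=\max_r W_r$. Let $\Delta^\times$ be the set of vectors $\mu$ consisting of one distribution $\mu_r$ per region, and define

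$$(B\mu)_{pr}(x_r)=\sum_{x_p\setminus x_r}\mu_p(x_p)-\mu_r(x_r),\qquad (p,r)\in\mathcal E .$$

The LP relaxation maximizes $\mu^\top\theta$ over $\mu\in\Delta^\times$ with $B\mu=0$. Its dual, in the messages $\delta$, is

$$g^*=\min_\delta g(\delta),\qquad g(\delta)=\sum_r\max_{x_r}\hat\theta^\delta_r(x_r),\qquad \hat\theta^\delta=\theta-B^\top\delta .$$

For smoothing we use either $S(\mu)=\frac12\sum_r(1-\|\mu_r\|^2)$ or the entropy $S(\mu)=\sum_rH(\mu_r)$. Then $0\le S\le\bar S$, where $\bar S=q/2$ or $\bar S=\sum_r\log W_r$, respectively. For $\gamma,\lambda\ge0$ put

$$\Phi(\mu,\delta)=\mu^\top\theta+\gamma S(\mu)-\delta^\top B\mu+\frac\lambda2\|\delta\|^2,$$

$$G(\delta)=\max_{\mu\in\Delta^\times}\Phi(\mu,\delta),\qquad F(\mu)=\inf_\delta\Phi(\mu,\delta).$$

These are the regularized dual and primal objectives of [9].¹ By definition, $F(\mu)\le\Phi(\mu,\delta)\le G(\delta)$.

Let $u(\delta)$ be a maximizer of $\Phi(\cdot,\delta)$. It is computed region by region, as a projection onto the simplex, a soft-max, or (for $\gamma=0$) the indicator of a best configuration. For $\lambda>0$ the minimizer of $\Phi(\mu,\cdot)$ is $z(\mu)=B\mu/\lambda$, because

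$$\Phi(\mu,\delta)=F(\mu)+\frac\lambda2\|\delta-z(\mu)\|^2,\qquad F(\mu)=\mu^\top\theta+\gamma S(\mu)-\frac{\|B\mu\|^2}{2\lambda}. \tag{1}$$

Both choices of $S$ are sums of one-variable functions with second derivative at most $-1$. Hence $\varphi=\Phi(\cdot,\delta)$ is $\gamma$-strongly concave:

$$\varphi((1-\eta)a+\eta b)\ge(1-\eta)\varphi(a)+\eta\varphi(b)+\tfrac\gamma2\eta(1-\eta)\|b-a\|^2,\qquad \eta\in[0,1].$$

If $a$ maximizes $\varphi$, we may bound the left side by $\varphi(a)$, divide by $\eta$ and let $\eta\to0$. This gives the counterpart of Eq. (1):

$$\Phi(\mu,\delta)\le G(\delta)-\frac\gamma2\|\mu-u(\delta)\|^2. \tag{2}$$

**Algorithms** Fix a positive $\beta\ge\|B\|^2$. For $\gamma,\lambda>0$ let

$$\rho=\frac{\gamma\lambda}{\gamma\lambda+\beta},\qquad \tau=\sqrt\rho,\qquad y^+=y-\frac{\nabla G(y)}{\lambda+\beta/\gamma}.$$

Take any $\delta_0$ and any $\mu_0\in\Delta^\times$. *Gradient descent* is $\delta_{t+1}=\delta_t^+$. *Accelerated gradient* is Nesterov's method

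$$\delta_{t+1}=y_t^+,\qquad y_{t+1}=\delta_{t+1}+\frac{1-\tau}{1+\tau}(\delta_{t+1}-\delta_t),$$

with $y_0=(\delta_0+\tau z(\mu_0))/(1+\tau)$. Choosing $\delta_0=0$ and uniform $\mu_0$ gives the usual start $y_0=\delta_0=0$. The two primal methods share one description.

---

**Algorithm 1** Block ascent, iteration $t$

1. Draw a region $r$ uniformly at random.
2. Let $v^r$ be $\mu_t$ with block $r$ replaced by $u_r(z(\mu_t))$.
3. Let $\mu_{t+1}$ maximize $F$ on the segment from $\mu_t$ to $v^r$.

---

For $\gamma=0$ this is the block-coordinate Frank-Wolfe method of [9, Algorithm 1]. For $\gamma>0$ and quadratic $S$ it is the SDCA method of [9, Appendix F]. The closed-form step sizes given there carry out step 3.

**Constants** The Frank-Wolfe curvature constant is

$$C=\frac1\lambda\sum_r\max\big\{\|B(v-\mu)\|^2:\ \mu,v\in\Delta^\times\text{ differ only in block }r\big\}\le\frac{4|\mathcal E|}\lambda .$$

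The bound holds because each edge at $r$ contributes the squared distance between two distributions, which is at most $2$.

For each nonempty set $I$ of variables, consider the undirected subgraph induced by the regions containing $I$. Let $D\ge1$ be such that every component of every such subgraph has a *root* within distance $D$ of all its vertices. The value $D=q$ always works. The value $D=1$ works in two standard cases:

- In a factor graph, edges join factors to their single variables, so each component is a star or a point.
- In an intersection-closed region graph, all nonempty intersections of regions are regions and all containments are edges. The smallest region containing $I$ is then a root.

## 4 Freezing the Best Response

The following theorem collects the accuracy guarantee and linear rates of [9, Section 4.3 and Appendix F] and the Frank-Wolfe rate of [9, Theorem D.1].

**Theorem 1.** *Let $\lambda>0$ and $\gamma\ge0$.*

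*(a) The values $\min G$ and $\max F$ are attained and equal, say to $G^*$. If $g$ has a minimizer $\delta^*$ with $\|\delta^*\|^2\le h$, then*

$$g^*\le G^*\le g^*+\gamma\bar S+\frac\lambda2h .$$

*One can always take $h=9D(Mq\|\theta\|_\infty)^2$.*

*(b) For Algorithm 1, let $e_t=G^*-\mathbb E F(\mu_t)$ be the expected error and $\Gamma_t=\mathbb E[G(z(\mu_t))-F(\mu_t)]$ the expected duality gap. Then*

$$e_t\le\frac{2q}{t+2q}(C+e_0),\qquad \min_{0\le k\le t}\Gamma_k\le\frac{4q}{t+1}(C+e_0).$$

*(c) If $\gamma>0$, all three methods converge linearly:*

$$\begin{aligned}
\text{gradient descent:}\quad& G(\delta_t)-G^*\le(1-\rho)^t\,(G(\delta_0)-G^*),\\
\text{accelerated gradient:}\quad& G(\delta_t)-G^*\le(1-\sqrt\rho)^t\,(G(\delta_0)-F(\mu_0)),\\
\text{Algorithm 1:}\quad& e_t\le(1-\rho/q)^te_0,\qquad \Gamma_t\le(q/\rho)\,e_t .
\end{aligned}$$

Since $1/\rho=1+\beta/(\gamma\lambda)$, gradient descent and SDCA need $O\big((1+\frac\beta{\gamma\lambda})\log\frac1\epsilon\big)$ passes over the regions. Accelerated gradient needs $O\big(\sqrt{1+\frac\beta{\gamma\lambda}}\,\log\frac1\epsilon\big)$. These are the linear rates of [9, Table 1], with the model constant made explicit.

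The gap bound in (b) has $4$ where [9] has $6$. For $D=1$, part (a) implies the guarantee with the published value $h=(4Mq\|\theta\|_\infty)^2$. That value is not valid for all region graphs (see Appendix B).

### 4.1 Freezing the Messages

**Lemma 2.** *Let $\lambda>0$, $\mu,v\in\Delta^\times$, $d=v-\mu$ and $\eta\in[0,1]$. Then*

$$F(\mu+\eta d)\ge(1-\eta)F(\mu)+\eta\,\Phi(v,z(\mu))+\frac\eta2\Big[(1-\eta)\gamma\|d\|^2-\frac\eta\lambda\|Bd\|^2\Big]. \tag{3}$$

*Proof.* Put $\mu'=\mu+\eta d$ and $z=z(\mu)$. The two arguments of $\Phi$ interact only through $-\delta^\top B\mu$, so Eq. (1) gives, for every $\delta$,

$$\Phi(\mu',\delta)-\Phi(\mu',z)=\frac\lambda2\|\delta-z\|^2-\eta(\delta-z)^\top Bd\ \ge\ -\frac{\eta^2}{2\lambda}\|Bd\|^2 .$$

Minimize over $\delta$, and bound $\Phi(\mu',z)$ below by strong concavity. ∎

**Proof of (a)** Let $\mu$ maximize the continuous function $F$ on the compact set $\Delta^\times$. Eq. (3) with $v=u(z(\mu))$ gives $\eta\,[G(z(\mu))-F(\mu)]\le O(\eta^2)$. Letting $\eta\to0$ shows that $G(z(\mu))\le F(\mu)$, so $\min G=\max F$.

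Next, $0\le S\le\bar S$ implies $g(\delta)\le G(\delta)\le g(\delta)+\gamma\bar S+\frac\lambda2\|\delta\|^2$. Minimize the first inequality and evaluate the second at $\delta^*$. The explicit value of $h$ is proved in Appendix A and is not used for the rates. ∎

**Proof of (b)** The function $\Phi(\cdot,z)$ separates over regions. With $z=z(\mu_t)$, the gains of the individual blocks therefore add up to the gap:

$$\sum_r\big[\Phi(v^r,z)-\Phi(\mu_t,z)\big]=G(z)-F(\mu_t).$$

Line search does at least as well as any fixed $\eta\in[0,1]$. Averaging Eq. (3) over the directions $d^r=v^r-\mu_t$ thus gives

$$e_{t+1}\le e_t-\frac\eta q\Gamma_t-\frac{\eta}{2q}\,\mathbb E\sum_r\Big[(1-\eta)\gamma\|d^r\|^2-\frac\eta\lambda\|Bd^r\|^2\Big]\ \le\ e_t-\frac\eta q\Gamma_t+\frac{\eta^2C}{2q}. \tag{4}$$

Let $K=C+e_0$ and $\eta_t=2q/(t+2q)$, so that $e_0\le\eta_0K$. If $e_t\le\eta_tK$, then Eq. (4) and $\Gamma_t\ge e_t$ yield

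$$e_{t+1}\le\eta_t\Big(1-\frac{\eta_t}{2q}\Big)K\le\frac{\eta_tK}{1+\eta_t/(2q)}=\eta_{t+1}K .$$

For the gap, put $m=\lfloor t/2\rfloor$ and sum Eq. (4) over iterations $m,\dots,t$ with the single value $\eta=\eta_m$. Since $e_m\le\eta_mK$ and $e_{t+1}\ge0$,

$$\min_{m\le k\le t}\Gamma_k\le\frac{qK}{t-m+1}+\frac{qC}{m+2q}\le\frac{4qK}{t+1}.\qquad∎$$

### 4.2 Freezing the Marginals

Exchanging the players gives the mirror image of Lemma 2.

**Lemma 2′.** *Let $\gamma>0$, let $y,w$ be message vectors, $d=w-y$ and $\eta\in[0,1]$. Then*

$$G(y+\eta d)\le(1-\eta)G(y)+\eta\,\Phi(u(y),w)-\frac\eta2\Big[(1-\eta)\lambda\|d\|^2-\frac\eta\gamma\|B^\top d\|^2\Big]. \tag{5}$$

*Proof.* Put $y'=y+\eta d$ and $u=u(y)$. By Eq. (2), for every $\mu\in\Delta^\times$,

$$\Phi(\mu,y')-\Phi(u,y')\le-\frac\gamma2\|\mu-u\|^2-\eta(\mu-u)^\top B^\top d\ \le\ \frac{\eta^2}{2\gamma}\|B^\top d\|^2 .$$

Maximize over $\mu$, and bound $\Phi(u,y')$ above by $\lambda$-strong convexity. ∎

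Taking $\eta=1$ gives

$$\Phi(u(y),w)\le G(w)\le\Phi(u(y),w)+\frac\beta{2\gamma}\|w-y\|^2 . \tag{6}$$

Hence $G$ is differentiable, with $\nabla G(y)=\lambda y-Bu(y)$.

### 4.3 Freeze and Subtract

We now prove (c). The number $\rho$ satisfies $(1-\rho)\gamma\lambda=\rho\beta$, so **at $\eta=\rho$ the brackets in Eqs. (3)–(5) are nonnegative and can be dropped.**

**Block ascent** The first inequality of Eq. (4) becomes $e_{t+1}\le e_t-(\rho/q)\Gamma_t$. The two claims follow from $\Gamma_t\ge e_t$ and $e_{t+1}\ge0$.

**Gradient descent** The formula for $\nabla G$ shows that $y^+=(1-\rho)y+\rho\,z(u(y))$. Eq. (5) with $w=z(u(y))$ therefore gives

$$G(y^+)\le(1-\rho)G(y)+\rho F(u(y)). \tag{7}$$

The claim follows from $F\le G^*$.

**Accelerated gradient** Write $u_t=u(y_t)$. For this method define $\mu_{t+1}=(1-\tau)\mu_t+\tau u_t$ and $z_t=z(\mu_t)$. We first check that

$$(1+\tau)\,y_t=\delta_t+\tau z_t . \tag{8}$$

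This holds at $t=0$. If it holds at $t$, then linearity of $z$ gives

$$\delta_{t+1}=(1-\tau^2)y_t+\tau^2z(u_t)=(1-\tau)\delta_t+\tau z_{t+1}.$$

Hence $(1+\tau)y_{t+1}=2\delta_{t+1}-(1-\tau)\delta_t=\delta_{t+1}+\tau z_{t+1}$, as required.

By Eq. (8) and convexity of $\Phi(u_t,\cdot)$, we have $(1+\tau)G(y_t)\le G(\delta_t)+\tau\Phi(u_t,z_t)$. Substituting this into Eq. (7), where $1-\rho=(1-\tau)(1+\tau)$, gives the first line below. The second line is Eq. (3) with $v=u_t$ and $\eta=\tau$. There we drop the term containing $\gamma$ and use $\|Bd\|^2/(2\lambda)=\Phi(u_t,z_t)-F(u_t)$ from Eq. (1).

$$\begin{aligned}
G(\delta_{t+1})&\le(1-\tau)\,G(\delta_t)+\tau(1-\tau)\,\Phi(u_t,z_t)+\tau^2F(u_t),\\
F(\mu_{t+1})&\ge(1-\tau)\,F(\mu_t)+\tau(1-\tau)\,\Phi(u_t,z_t)+\tau^2F(u_t).
\end{aligned}$$

Subtracting,

$$G(\delta_{t+1})-F(\mu_{t+1})\le(1-\tau)\,\big(G(\delta_t)-F(\mu_t)\big).$$

Since $F(\mu_t)\le G^*$, this proves the claim. ∎

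## 5 Comparison with Earlier Proofs

Table 1 lists what replaces each ingredient of the original analysis.

| Claim | Route in [9] | Route here |
|---|---|---|
| Duality | Lagrangians and conjugates | Eq. (3), $\eta\to0$ |
| Smoothness | Dual of strong convexity | Eq. (5), $\eta=1$ |
| Frank-Wolfe | Theorem of [5], Hessian estimate | Eq. (3), $\eta=2q/(t+2q)$ |
| SDCA | Theorem of [15] | Eq. (3), $\eta=\rho$ |
| Gradient descent | Theorem of [11] | Eq. (5), $\eta=\rho$ |
| Accelerated gradient | Estimate sequences [11] | Eq. (5) at $\rho$, minus Eq. (3) at $\sqrt\rho$ |
| Explicit $h$ | Lemma of [10] | Appendix A |

Table 1: Ingredients of the two proofs.

The original route could be shortened by substituting a more recent analysis of acceleration, but each one we know brings its own apparatus.

- The proofs in [3, 7] construct a sequence of quadratic lower models and derive formulas for their minima. The proof in [3] also uses a line search and a case distinction.
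- The proof in [6] expands a squared distance to the optimum, applies a three-point identity, and cancels the resulting inner products with the gradient.
- The proof in [2] works with an aggregated cutting-plane model, and concerns a different accelerated scheme.

Here the lower bound is the primal objective itself. Its progress is given by the inequality already proved for duality, Frank-Wolfe and SDCA. Acceleration then costs only Eq. (8), one use of convexity and a subtraction.

Meshi et al. also remark that SDCA can be accelerated by the outer loop of [15]. We do not analyze that algorithm, but part (c) attains its bound. Let $B_r$ be the columns of $B$ belonging to region $r$, and let $R=\max_r\|B_r\|$. Each row of $B$ involves two regions, so $\|Bd\|^2\le2\sum_r\|B_rd_r\|^2$ and we may take $\beta=2R^2$. Accelerated gradient then uses $O\big(q(1+R/\sqrt{\gamma\lambda})\log\frac1\epsilon\big)$ region evaluations, which is the bound of [15] in this scaling, up to logarithms.

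The remaining rates that [9] gives for its new objectives are sublinear and classical. For completeness they are proved in Appendix C.

## 6 Conclusion

One estimate for a frozen best response, read from both sides, gives the duality and the linear convergence rates of the doubly regularized MAP relaxation. It treats quadratic and entropic smoothing together, and it also gives the Frank-Wolfe rate when there is no smoothing. The explicit accuracy constant is a separate matter, and depends on how far a message must travel between regions that share variables.

## Footnotes

¹ For quadratic smoothing our objectives include the additive shift $\gamma q/2$ adopted in [9, Section 4.2]. For the entropy, $\bar S$ counts configurations. The bound printed in [9, Eq. (5)] counts variables, but $\theta=0$ shows that configurations are needed.

# Supplementary Material

## A The Norm of Optimal Messages

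**Lemma 3.** *For every $\delta$ there is a $\delta'$ such that the differences $\hat\theta_r^{\delta'}-\hat\theta_r^{\delta}$ are constants summing to zero, and*

$$\|\delta'\|\le M\sqrt D\,\big(g(\delta)+2q\|\theta\|_\infty\big).$$

In particular $g(\delta')=g(\delta)$. Since $g(0)\le q\|\theta\|_\infty$, the function $g$ attains its minimum in the ball of radius $3\sqrt D\,Mq\|\theta\|_\infty$. This gives the value of $h$ in Theorem 1(a).

*Proof.* Means and standard deviations refer to a uniformly random assignment $x$. Put $b_r=\hat\theta_r^\delta-\theta_r$. Each message is added at one end of its edge and subtracted at the other, so $\sum_rb_r=0$.

*The $b_r$ are small.* The slack $a_r=\max\hat\theta_r^\delta-\hat\theta_r^\delta$ is a nonnegative function on at most $M$ equally likely configurations, so $\mathbb E a_r^2\le M(\mathbb E a_r)^2$. Also $\sum_r\mathbb Ea_r=g(\delta)-\sum_r\mathbb E\theta_r$. Therefore

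$$\sum_r\operatorname{sd}(b_r)\le\sum_r\big(\|\theta\|_\infty+\sqrt M\,\mathbb Ea_r\big)\le\sqrt M\,\big(g(\delta)+2q\|\theta\|_\infty\big). \tag{9}$$

*They can be delivered along short paths.* For each variable choose an orthonormal basis of its functions that includes the constant $1$. The products $\chi$ of basis functions that involve only variables of $r$ form an orthonormal basis for the functions of $x_r$. Write $b_r[\chi]=\mathbb E[b_r\chi]$.

Fix $\chi\ne1$, and consider the subgraph of regions containing its variables. Messages on edges outside this subgraph are orthogonal to $\chi$. Hence the numbers $b_r[\chi]$ sum to zero on each component. For each $r$ in a component, place messages $\pm b_r[\chi]\chi$ along a shortest path from the root to $r$. Choose the signs so that $b_r[\chi]\chi$ is added at $r$, is subtracted at the root, and cancels in between. Because of the zero sum, the root also ends up with its own coefficient.

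Do this for every $\chi\ne1$. Let $\delta^{(r)}$ be the sum of the messages placed for $r$, and let $\delta'=\sum_r\delta^{(r)}$. Then $\hat\theta_r^{\delta'}=\hat\theta_r^\delta-\mathbb Eb_r$, and these constants sum to zero. Each path has at most $D$ edges and each message has at most $M$ entries, so orthonormality gives

$$\|\delta^{(r)}\|^2\le MD\sum_{\chi\ne1}b_r[\chi]^2=MD\operatorname{sd}(b_r)^2 .$$

The triangle inequality and Eq. (9) finish the proof. ∎

## B Two Constants That Need Correction

**The value of $h$** Let the variables $x_0,x_1,\dots$ take values $\pm1$, and let $q$ be even. Take as regions $r_1,\dots,r_q$ the first $q$ sets of

$$\{0,1\},\ \{0,1,2\},\ \{0,2\},\ \{0,2,3\},\ \{0,3\},\ \dots$$

Their containments form a path, and $M=8$. Put $\theta_{r_j}=x_0$ for $j\le q/2$ and $\theta_{r_j}=-x_0$ otherwise. Messages proportional to $x_0$ can cancel all the scores, so $g^*\le0$.

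Let $\mu_{r_j}=(1+c_jx_0)/W_{r_j}$ with $c_j=(q+1-2j)/q$. Then $\mu^\top\theta=\sum_j|c_j|=q/2$. Each of the $4(q-1)$ entries of $B\mu$ has magnitude $1/(2q)$, so $\|B\mu\|^2<1/q$. For $\gamma=0$ and $\lambda=2/q^2$, Eq. (1) gives

$$G^*-g^*\ge F(\mu)>q/4 .$$

Any valid $h$ therefore exceeds $q^3/4$. The value $(4Mq\|\theta\|_\infty)^2=1024q^2$ fails for $q\ge4096$, while our value with $D=q$ has the right order.

**The smoothness constant** We use $\beta/\gamma$ where [9, Section 4.2] states $q/\gamma$. Consider two variables with $k$ values each, one pairwise region and two unary regions, so that $q=3$. Take $\theta=0$, $\lambda=0$ and quadratic $S$. A single small message $a$ with zero mean increases $G$ by exactly $(k+1)\|a\|^2/(2\gamma)$. The constant $q/\gamma$ is thus too small once $k\ge3$. The dependence of the rates on $\gamma$, $\lambda$ and $\epsilon$ is unaffected.

## C Remaining Rates with a Single Regularizer

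These standard arguments are not needed for Theorem 1. Throughout, $\eta_t=2/(t+2)$.

**Subgradient descent ($\gamma=0$, $\lambda>0$)** Start at $\delta_0=z(\mu_0)$, and take steps of size $\eta_t/\lambda$ against the subgradient $\lambda\delta_t-Bu(\delta_t)$. As in [1], we then have $\delta_t=z(\mu_t)$ with $\mu_{t+1}=(1-\eta_t)\mu_t+\eta_tu(\delta_t)$.

Define $e_t$ and $\Gamma_t$ as in Theorem 1(b), and let $K=e_0+\max_{\mu,v\in\Delta^\times}\|B(v-\mu)\|^2/\lambda$. Eq. (3) gives

$$e_{t+1}\le e_t-\eta_t\Gamma_t+\eta_t^2K/2 .$$

The induction of Section 4.1, with $q$ replaced by $1$, gives $e_t\le\eta_tK$. Summing from $m=\lfloor t/2\rfloor$ to $t$ and using $\eta_m\le2\eta_t$ yields $\min_{k\le t}\Gamma_k\le8K/(t+1)$. Since $G(\delta_k)-G^*\le\Gamma_k$, this is the rate $O(1/(\lambda\epsilon))$.

**Smoothing alone ($\gamma>0$, $\lambda=0$)** Here $g\le G\le g+\gamma\bar S$, which is the accuracy guarantee. The replacement in Lemma 3 preserves $G$, so $G$ has a minimizer $\delta^\circ$, of norm at most $M\sqrt D(3q\|\theta\|_\infty+\gamma\bar S)$. At this point $Bu(\delta^\circ)=-\nabla G(\delta^\circ)=0$. Hence $G(\delta^\circ)$ equals the maximum of $\mu^\top\theta+\gamma S(\mu)$ over $\mu\in\Delta^\times$ with $B\mu=0$.

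Put $L=\beta/\gamma$. The point $y^+=y-\nabla G(y)/L$ minimizes the quadratic on the right of Eq. (6), so for all $w$,

$$G(y^+)\le G(w)+\frac L2\big(\|w-y\|^2-\|w-y^+\|^2\big). \tag{10}$$

For gradient descent, $w=y$ shows that the values do not increase. Summing with $w=\delta^\circ$ then gives

$$G(\delta_t)-G(\delta^\circ)\le\frac{L\|\delta_0-\delta^\circ\|^2}{2t}.$$

For acceleration we follow [16]. Let $s_0=\delta_0$ and

$$y_t=(1-\eta_t)\delta_t+\eta_ts_t,\qquad \delta_{t+1}=y_t^+,\qquad s_{t+1}=s_t+(\delta_{t+1}-y_t)/\eta_t .$$

Write $\epsilon_t=G(\delta_t)-G(\delta^\circ)$. Eq. (10) with $w=(1-\eta_t)\delta_t+\eta_t\delta^\circ$ and convexity give

$$\frac{\epsilon_{t+1}}{\eta_t^2}\le\frac{1-\eta_t}{\eta_t^2}\,\epsilon_t+\frac L2\big(\|\delta^\circ-s_t\|^2-\|\delta^\circ-s_{t+1}\|^2\big).$$

Since $\eta_0=1$ and $(1-\eta_{t+1})/\eta_{t+1}^2\le1/\eta_t^2$, summing gives $\epsilon_t\le2L\|\delta_0-\delta^\circ\|^2/(t+1)^2$ for $t\ge1$. These two bounds are the rates $O(1/(\gamma\epsilon))$ and $O(1/\sqrt{\gamma\epsilon})$.
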